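# Shallow Lottery Tickets via Operator Splitting: A Fraction of the Target's Depth is Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong *lottery ticket hypothesis* (LTH) says that a large enough random network can be pruned, without training, to approximate any given smaller network. Pensia et al. [1] proved it for ReLU targets of width $d$, depth $l$ and spectral norms at most one, using a random network of width $O(d\log(dl))$ and depth $2l$. Burkholz [2] lowered the depth to $l+1$. We show that the random network can be *shallower than its target*, and narrower than in these results at the same time. At fixed accuracy and confidence, and for any constant $s$ and large $l$, depth $l/s$ and width $O(sd\sqrt{\log l}+\log l)$ suffice. The target class, the initialization and the uniform error guarantee are those of [1]. The proof evaluates many target layers in parallel, and charges the resulting errors to the energy that the target loses at its activations. We also prove that the width must grow polynomially in $s$, even at constant error.

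## 1 Introduction

Frankle and Carbin [3] observed that random networks contain sparse subnetworks that train as well as the whole. Ramanujan et al. [4] then found subnetworks that are accurate before any training. The assertion that such subnetworks always exist is known as the strong LTH.

Malach et al. [5] gave its first proof, with polynomial over-parameterization. Orseau et al. [6] and Pensia et al. [1] made the dependence on the accuracy logarithmic. Using Lueker's theorem on random subset sums [7], the latter obtained width $O(d\log(dl/\min\{\epsilon,\delta\}))$ at depth $2l$, for error $\epsilon$ and failure probability $\delta$. Burkholz [2] reached depth $l+1$, also with logarithmic over-parameterization. Recent work of Kumar and Natale [8] treats quantized weights at these same depths.

All of these proofs reproduce the target one layer at a time, so they use at least $l$ layers. This raises the following question:

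> *Can a random network that is only slightly wider than the target be pruned to approximate it with far fewer layers?*

Our starting point is that a block of $m$ ReLU layers is a single linear complementarity problem. A splitting method solves this problem approximately in far fewer than $m$ iterations, and each iteration is one ReLU layer of width $O(md)$.

The difficulty is to keep the width small. If errors simply added across blocks, each block would need accuracy about $\epsilon/l$. Both $m$ and the number of bits in each simulated weight would then grow like $\log l$, and the resulting network would be wider than that of [1].

We avoid this by approximating only the amounts *clipped* by the ReLUs, while keeping their signs and a complementarity condition exact. Errors of this kind add in squares. Moreover, the squares of all clipped amounts in the target sum to at most one, whatever its depth. Thus a relative accuracy independent of $l$ is enough. High precision is needed only in two linear passes over each block.

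**Our Contributions:** We establish the following result.

**Theorem 1 (informal).** *Let $s\ge1$ and $l\ge Cs^2\log(s/\epsilon)$. With probability $1-\delta$, a random network of depth $l/s$ and width*
$$O\Big(sd\sqrt{\log(l/\epsilon)}+s^2d\log^{3/2}(s/\epsilon)+\log(l/\delta)\Big)$$
*contains an $\epsilon$-approximation of every target of width $d$ and depth $l$.*

The second term does not depend on $l$. When the first term dominates, dividing the depth by $s$ leaves the order of the number of neurons unchanged. Some polynomial growth in $s$ is unavoidable:

**Theorem 2 (informal).** *For $l\le d$ and every $\epsilon$ below an absolute constant, a random network of depth $l/s$ needs width $\Omega(d\sqrt{s\log(1/\epsilon)})$.*

We know of no published strong LTH result for this class in which the random network is shallower than the target. Several of our tools have earlier sources.

- The iteration is Peaceman–Rachford splitting [9], known for complementarity problems as the modulus method. Winston and Kolter [10] applied it to equilibrium networks. Revay, Wang and Manchester [11] used diagonally weighted norms, in a framework that includes feedforward networks.
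- Our step size and exponential weights were suggested by the Carne–Varopoulos and Davies bounds for random walks and heat kernels, and by quantum transducers [12].
- Combining a few precise passes with many coarse ones is the idea of iterative refinement [13].
- To realize matrices by pruning, we combine the subset sum method of [1] with quantization through Kashin representations [14].

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms. The ReLU $\sigma$, absolute values and inequalities act on vectors coordinatewise. The letters $c,C$ stand for positive absolute constants that may change between occurrences.

## 2 Preliminaries and Setup

Fix widths $d_0,\dots,d_l\le d$. As in [1], the class of targets is
$$\mathcal F=\big\{f(x)=W_l\,\sigma(W_{l-1}\cdots\sigma(W_1x)) :\ W_i\in\mathbb R^{d_i\times d_{i-1}},\ \|W_i\|\le1\big\}.$$
The random network has depth $L$ and the form
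$$g(x)=M_L\,\sigma(M_{L-1}\cdots\sigma(M_1x)).$$
It has $d_0$ inputs, $d_l$ outputs, and $w$ neurons in each hidden layer. A *pruning* replaces each $M_i$ by its entrywise product with a binary matrix. We write $\mathcal G$ for the set of prunings of $g$.

We use two known results.

**Fact 1** (Lueker [7], in the form stated in [1]). *Let $X_1,\dots,X_n$ be i.i.d. $U[-1,1]$, with $n\ge C\log(2/\min\{\eta,\beta\})$. With probability at least $1-\beta$, every point of $[-1/2,1/2]$ is within $\eta$ of a subset sum of the $X_i$.*

**Fact 2** ([15, Theorem 4.4.5]). *A matrix with at most $n$ rows and columns, whose entries are independent, centered and bounded by $1$, has norm at most $C\sqrt n$ with probability at least $1-2e^{-n}$.*

## 3 Lottery Tickets via Operator Splitting

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $\epsilon,\delta\in(0,1/2]$, let $L\le l$ be a positive integer, and put $s=l/L$. Assume that $l\ge Cs^2\log(s/\epsilon)$ and*
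$$w\ \ge\ C\Big(sd\sqrt{\log\frac l\epsilon}+s^2d\log^{3/2}\frac s\epsilon+\log\frac l\delta\Big).\tag{1}$$
*Draw the weights of $g$ independently from $U[-1,1]$. Then, with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}\ \min_{\hat g\in\mathcal G}\ \sup_{\|x\|\le1}\|f(x)-\hat g(x)\|<\epsilon .$$

**Remark 1.** Fix $s,\epsilon,\delta$, and suppose that $d\ge\sqrt{\log l}$. Relative to [1], the depth falls from $2l$ to $l/s$, and the width falls from $O(d\log(dl))$ to $O(d\sqrt{\log l})$. The number of weights is $O(ld^2\log l)$, compared with $O(ld^2\log(dl))$.

**Remark 2.** For fixed $s$, the theorem applies whenever $\epsilon\ge e^{-c_sl}$, where $c_s>0$ depends only on $s$. The width (1) is at most of the order of that in [1] when $\log(1/\epsilon)\le\log^{2/3}(dl)$. For smaller errors it can be larger, by a factor $O(\sqrt{\log(1/\epsilon)})$.

Subsection 3.1 describes the iteration for one block, and Subsection 3.2 controls errors across blocks. Appendix A completes the proof.

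### 3.1 Single Block: Evaluating Layers in Parallel

Let $p\ge2$ and $K\ge1$ be integers, and let $m=pK$. A *block* consists of matrices $W_1,\dots,W_m\in\mathbb R^{d\times d}$ of norm at most one. For an input $y$, put $x_0=h_0=y$ and
$$x_t=\sigma(W_tx_{t-1}),\qquad v_t=\sigma(-W_tx_{t-1}),\qquad h_t=W_th_{t-1}.$$
The block computes $F(y)=x_m$. The vector $v_t$ is the amount clipped at layer $t$, and $h_t$ is the state that would result without clipping. Stack the vectors for $t=1,\dots,m$ into $x,v,h\in\mathbb R^{md}$. Since $\|x_t\|^2+\|v_t\|^2\le\|x_{t-1}\|^2$, we have $\|v\|\le\|y\|$.

Define a linear map $G$ on $\mathbb R^{md}$ by $(G\xi)_t=W_t(G\xi)_{t-1}+\xi_t$, starting from $(G\xi)_0=0$. It is lower triangular with unit diagonal, and $\|G\|\le m$. Because $x_t=W_tx_{t-1}+v_t$,
$$x=h+Gv,\qquad x,v\ge0,\qquad\langle x,v\rangle=0.\tag{2}$$

Set
$$T=(G-pI)(G+pI)^{-1},\qquad \alpha=\frac1p,\qquad\rho=1-\alpha^2,\qquad q=\frac{1-\alpha}{1+\alpha}.$$
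We also use the norm given by $\|a\|_\rho^2=\sum_t\rho^t\|a_t\|^2$. It satisfies $\rho^{m/2}\|a\|\le\|a\|_\rho\le\|a\|$.

**Lemma 1 (Contraction).** *For every $a$, we have $\|Ta\|\le\|a\|$ and $\|Ta\|_\rho\le\sqrt q\,\|a\|_\rho$. Moreover,*
$$\rho^{-m/2}q^{K/2}\le e^{-K/(2p)},\qquad\rho^{-m/2}\le e^{K/p}.$$

*Proof.* Write $a=(\alpha G+I)\xi$, so that $b:=Ta=(\alpha G-I)\xi$. Let $\pi=G\xi$ and $o_t=W_t\pi_{t-1}$. Then
$$a_t=(1+\alpha)\pi_t-o_t,\qquad b_t=o_t-(1-\alpha)\pi_t .$$
Expanding the squares gives
$$\|a_t\|^2-\|b_t\|^2=2\alpha\big(\|\pi_t\|^2-\|o_t\|^2+\|\xi_t\|^2\big),$$
$$(1-\alpha)\|a_t\|^2-(1+\alpha)\|b_t\|^2=2\alpha\big(\rho\|\pi_t\|^2-\|o_t\|^2\big).$$
Use $\|o_t\|\le\|\pi_{t-1}\|$. Sum the first identity over $t$, and sum the second with weights $\rho^t$. By telescoping, both right sides are nonnegative. This proves the bounds on $T$.

Since $K=\alpha m$,
$$\log(\rho^{-m}q^K)=-m\big[(1+\alpha)\log(1+\alpha)+(1-\alpha)\log(1-\alpha)\big]\le-m\alpha^2=-K/p.$$
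The last claim follows from $-\log(1-\alpha^2)\le2\alpha^2$. ∎

The iteration is
$$z^0=0,\qquad u^k=\sigma(-h-z^k),\qquad z^{k+1}=T(z^k+2u^k).\tag{3}$$
It has the fixed point $z^*=(G-pI)v$. Indeed, (2) gives $h+z^*=x-pv$, so the corresponding $u$ is $pv$, and
$$T(z^*+2pv)=T(G+pI)v=z^*.\tag{4}$$
The map $z\mapsto z+2\sigma(-h-z)=|h+z|-h$ is $1$-Lipschitz in each coordinate. Lemma 1 therefore yields
$$\|z^K-z^*\|\le2m\,e^{-K/(2p)}\|v\| .$$
What matters for us is that this error is proportional to $\|v\|$, which may be much smaller than $\|y\|$.

### 3.2 Many Blocks: Charging Errors to Lost Energy

For $\theta\in(0,1/2]$, compare an approximate state $y$ with an exact state $y'$ through
$$\Phi(y,y')=\big(\|y-y'\|^2+\theta^2\|y\|^2\big)^{1/2}.$$
In the next lemma, the decrease of the second term pays for the increase of the first.

**Lemma 2 (Relative errors do not accumulate).** *Let $h,v$ be as above for the input $y$. Let $\hat v,\hat x\ge0$ have disjoint supports, and put $\hat y=h+G\hat v$ and $r=\hat y-\hat x$. Suppose that*
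$$\max\{\|r\|,\|\hat v-v\|\}\le\frac\theta6\|v\|+\tau_1.\tag{5}$$
*Then, for every $y'\in\mathbb R^d$,*
$$\Phi(\hat y_m,F(y'))\le\Phi(y,y')+4\tau_1 .$$

*Proof.*

**Step 1: An energy inequality.** Let $x',v'$ be the activations and clipped amounts for the input $y'$. Put $e_t=\hat y_t-x'_t$, with $e_0=y-y'$, and put $\xi=\hat v-v'$. Then $e_t-\xi_t=W_te_{t-1}$, and so
$$\|e_t\|^2\le\|e_{t-1}\|^2+2\langle e_t,\xi_t\rangle-\|\xi_t\|^2 .$$
Nonnegativity and disjointness of supports give
$$\langle e_t-r_t,\xi_t\rangle=\langle\hat x_t-x'_t,\hat v_t-v'_t\rangle=-\langle\hat x_t,v'_t\rangle-\langle x'_t,\hat v_t\rangle\le0 .$$
Summing over $t$, we obtain
$$\|\hat y_m-F(y')\|^2\le\|y-y'\|^2+2\langle r,\xi\rangle-\|\xi\|^2\le\|y-y'\|^2+\|r\|^2.\tag{6}$$

**Step 2: The energy lost.** The first inequality in (6), applied with $y'=0$, shows that
$$\|\hat y_m\|^2\le\|y\|^2+2\|r\|^2-\tfrac12\|\hat v\|^2.\tag{7}$$

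**Step 3: Combining the two.** By (5), $\|v\|\le2\|\hat v\|+2\tau_1$, and hence $\|r\|\le\frac\theta3\|\hat v\|+2\tau_1$. Adding $\theta^2$ times (7) to (6) gives
$$\Phi(\hat y_m,F(y'))^2-\Phi(y,y')^2\le2\|r\|^2-\frac{\theta^2}2\|\hat v\|^2\le\Big(\frac49-\frac12\Big)\theta^2\|\hat v\|^2+16\tau_1^2 .$$
The right side is at most $16\tau_1^2$. ∎

**Proof Sketch of Theorem 1.** Take $p=\Theta(s)$ and $K=\Theta(p\log(p/\epsilon))$, and cut the target into blocks of $m=pK$ layers. For each block we compute $h$, run (3), and then compute $\hat y_m$. The first and last phases advance $p$ layers at a time, so a block costs $O(K)=O(m/s)$ layers.

Pruning realizes a bounded $N\times N$ matrix to $b$ bits at width $O(N\sqrt b)$. The two linear phases have $N=O(sd)$ and $b=O(\log(l/\epsilon))$. By Lemma 2, the iteration needs only $b=O(\log(s/\epsilon))$, with $N=O(md)$. These give the first two terms of (1).

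## 4 Lower Bound for Deep Targets

The lower bound of [1] counts linear maps, so it does not grow with the depth of the target. The following bound does. Here all widths $d_i$ equal $d$.

**Theorem 2.** *There are constants $c,\epsilon_0>0$ such that the following holds for $16\le l\le d$ and $0<\epsilon\le\epsilon_0$. Let $g$ be a network with $P$ weights, drawn from any distribution. Suppose that every $f\in\mathcal F$ satisfies*
$$\mathbb P\Big(\exists\hat g\in\mathcal G:\ \sup_{\|x\|\le1}\|f(x)-\hat g(x)\|\le\epsilon\Big)\ge\frac12 .$$
*Then $P\ge c\,ld^2\log(1/\epsilon)$. In particular, if $g$ has depth $l/s$, its widest layer (counting input and output) has $\Omega(d\sqrt{s\log(1/\epsilon)})$ neurons.*

**Proof Sketch:** We store $\Omega(l)$ matrices in one target. Part of the input is an address that selects one of them, and all other stages pass the state on without loss. Each matrix can therefore be read at constant amplitude. Counting prunings, as in [1], finishes the argument. Appendix B has the details.

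The two theorems determine the depth needed at logarithmic over-parameterization, up to the power of the logarithm.

**Corollary 1.** *Fix a sufficiently small $\epsilon$ and $\delta=1/2$. Let $d\to\infty$ with $\log(dl)\le l\le d$. The least depth $L^*$ at which width $\lceil d\log(dl)\rceil$ gives the conclusion of Theorem 1 satisfies*
$$\frac{c\,l}{\log^2(dl)}\ \le\ L^*\ \le\ \frac{l}{\log^{1/2-o(1)}(dl)} .$$

*Proof.* The lower bound is Theorem 2. For the upper bound, apply Theorem 1 with $L=\lceil l\log\log(dl)/\sqrt{\log(dl)}\rceil$. ∎

## 5 Discussion

For spectrally bounded ReLU targets, the random network needs only a fraction of the target's depth, and this is compatible with sub-logarithmic over-parameterization. The proof uses the norm bound in an essential way. Its constants are large, and we make no empirical claims.

Our bounds do not match. The lower bound grows like $\sqrt s$, while the terms of (1) grow like $s$ and $s^2\log^{3/2}s$. We also do not know whether the factor $\sqrt{\log l}$ is needed at constant error, or whether the exponent $3/2$ can be reduced to $1/2$.

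## A Proof of the upper bound

We realize matrices in Subsection A.1, one block in Subsection A.2, and the whole target in Subsection A.3. The scalar ingredient is Lemma 6 in Appendix C.

### A.1 Approximating a single matrix

A *lane* is a depth-five network with $N$ inputs, $N$ outputs, hidden width $w$, and matrices $M_1,\dots,M_5$ with i.i.d. $U[-1,1]$ entries. It *realizes* a matrix $A$ if one of its prunings computes $Au$ for all $u\ge0$. Lanes with fewer inputs or outputs are handled by zero padding.

Call a weight matrix *regular* if each of its rows and columns of length $w$ has at least $w/8$ entries in $[1/2,1]$, and at least $w/8$ entries in $[-1,-1/2]$. For $w\ge C$, Chernoff's bound and a union bound show that regularity fails with probability at most $e^{-cw}$.

**Lemma 3 (Dense matrices).** *Let $1\le B\le N$, $\eta\in(0,1/2]$ and $w\ge CN\sqrt{\log(B/\eta)}$. With probability at least $1-e^{-cw}$, for every $A\in\mathbb R^{N\times N}$ with $\|A\|\le B$, the lane realizes some $\tilde A$ with $\|\tilde A-A\|\le\eta$.*

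*Proof.* Let $n=C_0N$, for a large integer constant $C_0\ge1280$.

**Step 1: A random frame.** Let $R$ be an $N\times n$ matrix with i.i.d. $U[-1,1]$ entries and columns $R_i$. We claim that, with probability at least $1-e^{-cn}$,
$$\|R\|\le C\sqrt n,\qquad\#\{i:\langle R_i,\omega\rangle\ge1/8\}\ge n/40\quad\text{for every unit vector }\omega.\tag{8}$$
The first part is Fact 2. For fixed $\omega$, the variable $\langle R_i,\omega\rangle$ is symmetric, with second moment $1/3$ and fourth moment at most $1/3$. By the Paley–Zygmund inequality, it is at least $1/4$ with probability at least $1/10$. Thus at least $n/20$ columns reach $1/4$, except with probability $e^{-n/80}$.

Take a union bound over a $\xi$-net of the sphere of size at most $(3/\xi)^N$. Moving $\omega$ by $\xi$ changes at most $64\|R\|^2\xi^2$ of the inner products by more than $1/8$. For a small absolute constant $\xi$, this number is at most $n/40$. Choosing $C_0$ large proves the claim.

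**Step 2: The last two layers.** Put $\gamma=640B/n\le1/2$. Examine $\lfloor w/2\rfloor$ rows of $M_4$ in turn. Each has an entry in $[\gamma,2\gamma]$ in a column not yet used, with conditional probability at least $1-(1-\gamma/2)^{w/2}\ge3/4$. Except with probability $e^{-cw}$, this produces a matching of at least $w/8$ such edges.

Form $\lfloor w/(8n)\rfloor$ disjoint groups of $n$ matched edges. They select independent $N\times n$ submatrices of $M_5$. Except with probability $e^{-cw}$, one of these, call it $R$, satisfies (8). Keep only this group, and let $\Gamma$ be the diagonal matrix of its $n$ weights. The last two layers now apply $R\Gamma$ to $n$ chosen neurons of the third layer.

**Step 3: The first three layers.** Condition on all matrices except $M_2$, and assume that $M_1,M_3$ are regular. Let $k=\lfloor w/(16n)\rfloor$. Greedily choose the following disjoint sets of $k$ neurons:

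- for each input $j$, a set $I_j$ in the first layer, joined to $j$ by weights in $[1/2,1]$;
- for each chosen third-layer neuron $i$, sets $J_i^\pm$ in the second layer, joined to $i$ by weights in $\pm[1/2,1]$.

This is possible because $2nk\le w/8$. Prune the rest of $M_1$ and $M_3$.

Call $(i,j)$ *good* if the conclusion of Lemma 6 holds for $I_j,J_i^\pm$ with accuracy $\eta_1=c\eta/B$. These events are independent, and each fails with probability at most $e^{-ck^2}$. The probability that some $j$ has more than $n/80$ bad partners is therefore at most $N2^ne^{-ck^2n/80}\le e^{-cw}$. Assume that no $j$ does. None of the events so far depends on $A$.

**Step 4: Rounding.** Fix $A$. For each $j$, consider the convex set
$$\{R\Gamma z:\ z\in[0,1]^n,\ z_i=0\text{ whenever }(i,j)\text{ is bad}\}.$$
By (8), its support function is at least $\gamma\cdot\frac n{80}\cdot\frac18=B$ in every unit direction. It therefore contains the $j$th column of $A$. So $A=R\Gamma Z$, where $Z$ has entries in $[0,1]$ and vanishes on bad pairs.

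For a good pair, the coefficients attainable by pruning $M_2$ include $0$, and come within $\eta_1$ of every point of $[-4,4]$. Hence $Z_{ij}$ lies between two *nonnegative* attainable values, each within $2\eta_1$ of it. Choose one of the two at random, without bias and independently across pairs. For bad pairs, prune every edge.

By Fact 2, some outcome $\tilde Z\ge0$ has $\|\tilde Z-Z\|\le C\eta_1\sqrt n$. On inputs $u\ge0$ all hidden preactivations are nonnegative, so the lane realizes $\tilde A=R\Gamma\tilde Z$. Finally,
$$\|\tilde A-A\|\le C\sqrt n\cdot2\gamma\cdot C\eta_1\sqrt n\le\eta,$$
if the constant in $\eta_1$ is small enough. ∎

We also need to move coordinates without mixing them.

**Lemma 4 (Wires).** *Let $\eta\in(0,1/2]$ and $w\ge CN\sqrt{\log(1/\eta)}$. With probability at least $1-e^{-cw}$, for either choice of sign, the lane realizes a diagonal matrix within $\eta$ of $\pm I$.*

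*Proof.* Condition on all matrices except $M_4$, and assume that they are regular. Use $M_1,M_2$ to relay the inputs along disjoint paths, with gains $\gamma_j\in[1/4,1]$.

Each $j$ has three candidate sets of at least $w/8$ neurons. One lies in the third layer and is joined to the end of path $j$ by weights in $[1/2,1]$. The other two lie in the fourth layer and are joined to output $j$ by weights in $\pm[1/2,1]$.

Let $k=\lfloor w/(32N)\rfloor$. Fix $j$ and a subset of size $2Nk$ of each of its candidate sets. Splitting these into groups of $k$ gives $(2N)^2$ instances of Lemma 6 on disjoint entries of $M_4$. They all fail with probability at most $e^{-cw^2}$. There are at most $N8^w$ choices of $j$ and subsets. So, except with probability $e^{-cw}$, every choice contains a successful instance.

Now treat $j=1,\dots,N$ in order. Earlier coordinates occupy at most $2Nk\le w/16$ neurons per layer, so each candidate set still has $2Nk$ free neurons. Choose a successful instance among them, and use it to approximate $\pm1/\gamma_j$ within $\eta$. ∎

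### A.2 Approximating a single block

Choose large absolute constants $C_1,C_2,C_3$, in that order, and set
$$p=\lceil40s\rceil,\quad K=\lceil C_1p\log(p/\epsilon)\rceil,\quad m=pK,\quad\eta=(\epsilon/p)^{C_2},\quad\tau=(\epsilon/l)^{C_3}.$$
Also set $\theta=\epsilon/4$ and $\tau_1=\epsilon/(100l)$. The assumption on $l$ ensures that $m\le l$. In this subsection, constants written $C$ do not depend on $C_1,C_2,C_3$. We may assume that $\eta,\tau\le m^{-C}$ for any such constant.

Group the layers of $g$ into *rounds* of five. At each boundary between rounds we keep $O(md)$ fixed neurons, called *ports*. Within a round, we divide the hidden neurons among five lanes of width $\lfloor w/5\rfloor$, and prune all edges outside the lanes. The outputs of the lanes add at the next ports, where the ReLU is applied. The lanes are:

- one *fine* lane on $O(pd)$ ports, which realizes matrices of norm $O(p)$ within $\tau$, by Lemma 3;
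- one *coarse* lane on $O(md)$ ports, which realizes matrices of norm at most $5$ within $\eta$, by Lemma 3;
- three *wire* lanes on $O(md)$ ports, with accuracy $\eta$, by Lemma 4.

The ports used by each lane will not depend on $f$. The width (1) meets the hypotheses of both lemmas, and there are at most $l$ lanes. Thus all lanes have these properties with probability at least $1-\delta/2$. We work on this event.

A signed vector is held in a *register*. Its *content* is a pair of nonnegative vectors, and its *value* is their difference. Let $\iota(a)=(\sigma(a),\sigma(-a))$. To write $a$, we send the preactivations $(a,-a)$. If these have an error of norm $e$, the content is within $e$ of $\iota(a)$, and the value is within $2e$ of $a$.

**Lemma 5 (Approximating a block).** *For every block, $3K+1$ rounds can be pruned so that the following holds. Suppose that the input register has value $y$ and content of norm at most $2$. Then there are $\hat v,\hat x$ satisfying the hypotheses of Lemma 2, such that the content of the output register is within $\tau_1$ of $\iota(\hat y_m)$.*

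*Proof.*

**Step 1: The schedule.** There are three phases.

1. For $k=1,\dots,K$, the fine lane reads $h_{(k-1)p}$ and writes $h_{(k-1)p+1},\dots,h_{kp}$. A wire lane carries the previously written registers of $h$.
2. For $k=0,\dots,K$, one round computes $z^k$ and $u^k$ from (3). The coarse lane forms $T(z^{k-1}+2u^{k-1})$, writes it to the register for $z^k$, and sends its negative to the ports for $u^k$. This matrix has norm at most $\sqrt{18}<5$, and the lane is switched off for $k=0$. Two wire lanes, one for each half of the register of $h$, add $-h$ at the ports for $u^k$. The third wire lane carries $h$.
3. For $K$ rounds, a wire lane carries $u^K$. Meanwhile the fine lane advances $\hat y_t=W_t\hat y_{t-1}+\hat v_t$ by $p$ steps per round, from $\hat y_0=y$. Here $\hat v_t$ is $1/p$ times the carried copy of $u^K_t$, at the moment it is read.

In the first two phases the fine lane also copies the register of $y$. Below, $h,x,v$ denote the exact quantities for the input $y$, while $z^k,u^k,\hat v$ denote the values that occur in the pruned network.

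**Step 2: The perturbed iteration.** In phase 1, the fine lane reads only the input or registers that it wrote in the preceding round. Its errors propagate through matrices of norm at most one. So $h$ is written with error at most $m^C\tau$.

The wires then multiply each stored coordinate by a positive number within $CK\eta$ of $1$. Only one of the two coordinates of $\iota(h)$ belonging to an entry of $h$ can be nonzero. Consequently,
$$u^k=\sigma(-b^k),\qquad b^k=D_kh+z^k+e_k,\qquad z^{k+1}=T(z^k+2u^k)+e'_k .$$
Here $D_k$ is diagonal, may depend on $y$, and satisfies $\|D_k-I\|\le CK\eta\le1/2$. Let $\nu$ be the largest norm of the contents of the $z$ and $u$ ports during phase 2. Then $\|e_k\|,\|e'_k\|\le C\eta\nu+m^C\tau$.

Define
$$\beta_k=D_kx-pv,\qquad\Delta^k=z^k-z^*,\qquad e''_k=(I-D_k)Gv+e_k .$$
By (2),
$$b^k=\beta_k+\Delta^k+e''_k,\qquad\sigma(\beta_k)=D_kx,\qquad\sigma(-\beta_k)=pv.\tag{9}$$
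Thus the inaccuracy of the wires costs only a multiple of $\|v\|$, even when $h$ is large. All the errors $e_k,e'_k,e''_k$ have norm at most
$$\chi:=C\eta\nu+m^C(\eta\|v\|+\tau).$$

Using (4), (9) and $2\sigma(-b)=|b|-b$, we get
$$\Delta^{k+1}=T\big(|\beta_k+\Delta^k+e''_k|-|\beta_k|-e''_k\big)+e'_k .$$
Lemma 1 now gives
$$\|\Delta^{k+1}\|\le\|\Delta^k\|+3\chi,\qquad\|\Delta^{k+1}\|_\rho\le\sqrt q\,\|\Delta^k\|_\rho+3\chi.\tag{10}$$

**Step 3: Convergence.** We have $\|\Delta^0\|=\|z^*\|\le2m\|v\|$. The first bound in (10), together with (9), shows that $\nu\le C(m\|v\|+K\chi)$. Substitute this into the definition of $\chi$. Since $K\eta$ is small, the resulting multiple of $\chi$ can be absorbed, and
$$\chi\le m^C(\eta\|v\|+\tau).$$
In particular $\nu\le m^C$, because $\|v\|\le\|y\|\le2$. The second bound in (10), Lemma 1 and (9) yield
$$\|b^K-\beta_K\|\le\zeta:=m^C\Big[e^{-K/(2p)}\|v\|+e^{K/p}(\eta\|v\|+\tau)\Big].$$

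**Step 4: Checking the hypotheses of Lemma 2.** We have $\hat v=D'\sigma(-b^K)/p$, for a positive diagonal matrix $D'$ with $\|D'-I\|\le CK\eta$. Put $\hat x=D_K^{-1}\sigma(b^K)$. Then $\hat v$ and $\hat x$ are nonnegative and have disjoint supports. By (9),
$$\|\hat x-x\|\le2\zeta,\qquad\|\hat v-v\|\le2\zeta+CK\eta\|v\|\le3\zeta .$$
Since $r=G(\hat v-v)+x-\hat x$, we also have $\|r\|\le5m\zeta$.

Recall that $m\le2C_1p^2\log(p/\epsilon)$ and $e^{-K/(2p)}\le(\epsilon/p)^{C_1/2}$. For large $C_1$, the first term of $5m\zeta$ is therefore at most $\theta\|v\|/12$. Once $C_1$ is fixed, $m$ and $e^{K/p}$ are bounded by fixed powers of $p/\epsilon\le l/\epsilon$. Large $C_2$ and $C_3$ then make the other two terms at most $\theta\|v\|/12$ and $\tau_1$. This proves (5).

In phase 3, the fine lane reads contents of norm at most $m^C$, and its errors again propagate through contractions. Including the error from copying $y$, the output content is within $m^C\tau\le\tau_1$ of $\iota(\hat y_m)$. ∎

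### A.3 Proof of Theorem 1

Pad the matrices of $f$ with zeros to size $d\times d$. After its last hidden layer, insert identity layers until the number of hidden layers is a multiple of $m$. They act on nonnegative vectors, so $f$ is unchanged. The target is now $J=\lceil(l-1)/m\rceil$ blocks followed by $W_l$.

Choose $j\in\{1,\dots,5\}$ with $j\equiv L\pmod5$. With probability at least $1-\delta/2$, the first $j$ matrices of $g$ are regular. We use them to relay the coordinates of $\iota(x)$ along disjoint paths, with gains in $[1/32,1]$. The ends of these paths are the first ports. They are chosen independently of all later weights.

One round undoes the gains with its fine lane. Then come the $J$ blocks, pruned as in Lemma 5, and a last round whose fine lane applies $W_l$. This uses at most
$$15+5J(3K+1)\le15+\frac{20l}p+20K\le\frac L2+20K+15\le L$$
layers. The last inequality holds because the hypothesis on $l$ says that $L\ge Cs\log(s/\epsilon)$. Spare rounds go before the first block, and copy the register with their fine lanes. The content entering the first block is within $2l\tau\le\tau_1$ of $\iota(x)$.

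Fix $\|x\|\le1$. Let $y^{(i)}$ be the value of the register after $i$ blocks, and let $x^{(i)}$ be the corresponding state of the target, so that $\|x^{(i)}\|\le1$. We claim that
$$\Phi(y^{(i)},x^{(i)})\le\theta+8(i+1)\tau_1<\epsilon/2\qquad(0\le i\le J),$$
and that each of these contents has norm at most $2$. The second inequality follows from $J+1\le l$.

The function $\Phi$ is $2$-Lipschitz in its first argument, which gives the case $i=0$. For the inductive step, Lemmas 5 and 2 show that passing to $\hat y_m$ increases $\Phi$ by at most $4\tau_1$. Replacing $\hat y_m$ by the value of the output register adds at most another $4\tau_1$. The output content has norm at most $\|\hat y_m\|+\tau_1\le1+\epsilon/2+\tau_1\le2$. This proves the claim.

The last round has no ReLU at its output, and it adds an error of at most $2\tau$. Hence
$$\|f(x)-\hat g(x)\|\le\epsilon/2+2\tau<\epsilon .$$
The pruning does not depend on $x$. The events used do not depend on $f$, and they hold together with probability at least $1-\delta$. ∎

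## B Proof of the lower bound

Let $J=\lfloor l/4\rfloor$, and let $n\ge2$ be a power of two with $d/16<n\le d/8$. Put $\mu=1/(4\sqrt n)$. Let $\mathbf 1,H_1,\dots,H_{n-1}\in\{\pm1\}^n$ be the orthogonal columns of a Sylvester Hadamard matrix.

By Fact 2, there is a constant $C_0\ge1$ for which
$$\mathcal B=\{B\in[-1,1]^{n\times(n-1)}:\ \|B\|\le C_0\sqrt n\}$$
fills at least half of the cube. In particular, its volume is at least $1$. We construct a target from any $B_1,\dots,B_J\in\mathcal B$. Write $b_{ij}$ for column $j$ of $B_i$.

**Step 1: The target.** Let $e=\mathbf 1/\sqrt{2n}\in\mathbb R^{2n}$ and $\lambda=1/(2C_0)$. Define
$$Q_i=ee^T+\frac\lambda n\sum_{j=1}^{n-1}\begin{pmatrix}b_{ij}\\-b_{ij}\end{pmatrix}\begin{pmatrix}H_j\\0\end{pmatrix}^T .$$
The second term has norm at most $\sqrt2\lambda C_0\le1$. It annihilates $e$, and its range is orthogonal to $e$. So $\|Q_i\|\le1$ and $Q_ie=e$.

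For $u,x\in\mathbb R^{2n}$, define the orthogonal map $O(u,x)=(u+x,u-x)/\sqrt2$, and let $\psi=O^T\circ\sigma\circ O$. In each coordinate,
$$\psi(u,x)=(u,x)\ \text{ if }u\ge|x|,\qquad\psi(u,x)=\Big(\frac{u+x}2,\frac{u+x}2\Big)\ \text{ if }x\ge|u|.\tag{11}$$

The state consists of an address $a=(a_0,\dots,a_J)$ and data $x\in\mathbb R^{2n}$. Stage $i$ acts as follows.

1. Replace $a_0,a_i$ by $u=\frac{a_0-a_i}{\sqrt2}\,e$ and $a'=\frac{a_0+a_i}{\sqrt2}$.
2. Apply $\psi$ to $(u,x)$, and apply $\sigma$ to $a'$ and the other address coordinates.
3. Replace $u$ by $Q_iu$, and repeat item 2.
4. Set $a_0=(a'+\langle e,u\rangle)/\sqrt2$ and $a_i=(a'-\langle e,u\rangle)/\sqrt2$, and discard $u,a'$.

All the linear maps have norm at most one. A stage has two ReLU layers, of width $4n+J\le d$. Compose stages $1,\dots,J$, pad with zeros, and insert identity layers after the last ReLU to reach depth $l$. This gives a target $f_B\in\mathcal F$.

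By (11), stage $i$ leaves the state unchanged whenever
$$a\ge0,\qquad a_0\ge1,\qquad a_i=0,\qquad\|x\|_\infty\le2\mu.\tag{12}$$
Indeed, every coordinate of $u$ then equals $2\mu a_0$, and $Q_iu=u$.

**Step 2: Reading a column.** Fix $i,j$. Take the input with $a_0=a_i=1$, all other address coordinates zero, and data
$$x^j=\mu\big(\mathbf 1+\tfrac14H_j,\ 0\big).$$
Its norm is at most $2$. By (12), it reaches stage $i$ unchanged. There item 1 gives $u=0$ and $a'=\sqrt2$, so item 2 gives $u=x=x^j/2$. Next,
$$Q_iu=\frac\mu4\mathbf 1+\frac{\lambda\mu}8(b_{ij},-b_{ij}),$$
whose entries lie in $[\mu/8,3\mu/8]$.

The first $n$ entries of $x$ lie in $[3\mu/8,5\mu/8]$, and the others are zero. So the second case of (11) applies to the first half, and the first case to the second half. The first half of the data becomes
$$\frac{3\mu}8\mathbf 1+\frac\mu{16}H_j+\frac{\lambda\mu}{16}b_{ij}.\tag{13}$$
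All entries of $u$ and $x$ now lie in $[0,\mu/2]$, so $0\le\langle e,u\rangle\le\sqrt2/8$. Item 4 therefore gives $a_0\ge1$ and $a_i\ge0$. Condition (12) holds at every later stage, and (13) appears in the output.

Halve the input, so that it lies in the unit ball. By homogeneity, $n$ output coordinates of $f_B$ then equal a fixed vector plus $\lambda b_{ij}/(128\sqrt n)$.

**Step 3: Counting.** Draw $B_1,\dots,B_J$ uniformly from $\mathcal B$, independently of each other and of $g$. Suppose that a fixed function approximates $f_B$ within $\epsilon$. By Step 2, each $b_{ij}$ then lies in a ball of radius $128\epsilon\sqrt n/\lambda$ determined by that function. Such a ball has volume at most $(C\epsilon)^n$. The event therefore has probability at most $(C\epsilon)^{Jn(n-1)}$.

Each realization of $g$ has at most $2^P$ prunings. Averaging the hypothesis of the theorem over $B$ gives
$$\tfrac12\le2^P(C\epsilon)^{Jn(n-1)} .$$
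Since $Jn(n-1)\ge c\,ld^2$, a small enough $\epsilon_0$ gives $P\ge c\,ld^2\log(1/\epsilon)$. A network of depth $l/s$ with layers of size at most $w$ has $P\le lw^2/s$, which proves the last assertion. ∎

## C Subset sums between groups of neurons

Two groups of $k$ neurons are joined by $k^2$ edges, and each edge supplies one term of a subset sum. This is the source of the square roots in Lemmas 3 and 4.

**Lemma 6.** *Let $I,J^+,J^-$ be disjoint sets of size $k$. Fix $\lambda_a\in[1/2,1]$ for $a\in I$, and $\mu_b\in\pm[1/2,1]$ for $b\in J^\pm$. Let the $V_{ba}$ be i.i.d. $U[-1,1]$. Suppose that $\eta\in(0,1/2]$ and $k^2\ge C\log(1/\eta)$. Then, with probability at least $1-e^{-ck^2}$, every point of $[-4,4]$ is within $\eta$ of a subset sum of those terms $\mu_bV_{ba}\lambda_a$ for which $V_{ba}>0$.*

*Proof.* The variable $|\mu_b|V_{ba}\lambda_a$ is uniform on a symmetric interval of half-length between $1/4$ and $1$. It lies in $(0,1/4]$ with probability at least $1/8$, and conditionally on this it is uniform there. Except with probability $2e^{-k^2/64}$, at least $k^2/16$ such terms occur for each of $J^+$ and $J^-$. Condition on which terms these are.

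Form $\lfloor k^2/16\rfloor$ disjoint pairs, each with one term from $J^+$ and one from $J^-$. Select one term of each pair by a fair coin. With their signs, the selected terms are i.i.d. $U[-1/4,1/4]$.

Divide them into $32$ groups of size $\Omega(k^2)$. By Fact 1, except with probability $32e^{-ck^2}$, every group approximates every point of $[-1/8,1/8]$ within $\eta/32$. To approximate $z\in[-4,4]$, approximate $z/32$ in each group and add. The conclusion of the lemma does not involve the coins, so the same probability bound holds over $V$ alone. ∎
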